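# How Often Are Attractive Periodic Sets of Discrete Time Recurrent Networks Saturated? (with Sharp Iterated–Logarithm Bounds)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sigmoid recurrent network with a non-singular weight matrix and neural gain $\mu$, each attractive cycle is known to have at least one point within $O(1/\mu)$ of the faces of the activation hypercube. We determine how much of the cycle must be saturated. Whatever the external inputs and the period, one of any two consecutive points lies within $O(\ln\mu/\mu)$ of the faces, one of any three within $O(\ln\ln\mu/\mu)$, and so on. A cycle can avoid the $O(1/\mu)$-neighborhood for at most $\log^*\mu$ consecutive steps. All these rates are attained on an open set of weight matrices. If even one neuron keeps a fixed gain, the guaranteed fraction of saturated points drops from one half to the order $\ln\mu/\mu$, which is also sharp. Next, we construct attractive cycles of self-exciting networks on which only one neuron saturates, and only at every second step. Finally, we characterize the two-neuron networks whose attractive cycles must approach a vertex.

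## 1 Introduction

Recurrent networks with large weights are commonly pictured as digital devices. Attractive fixed points near the vertices of the activation hypercube serve as stored patterns (Hopfield, 1984), and attractive periodic orbits represent cycles of finite state machines (Casey, 1996). The picture is justified to the extent that stable behavior forces the neurons to saturate.

The available results on this point are restricted in one of several ways:

- *Fixed points.* Hirsch (1994) proved that attractive fixed points saturate at high gain when the neurons are all self-exciting or all self-inhibiting.
- *Special weights.* Symmetric networks have no cycles of period greater than two (Marcus & Westervelt, 1989). Without symmetry, two neurons already produce period-doubling cascades (Wang, 1991).
- *Continuous time.* Stable limit cycles of high-gain self-exciting networks are saturated almost all the time (see section 8). Hirsch (1994) noted the lack of a discrete-time analog. Later work treats the probability of saturation under random parameters (Beer & Daniels, 2010) and the effect of assumed saturation on Floquet spectra (Matzakos, 2026).

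For general discrete-time cycles, the strongest result we know is due to Tiňo, Horne and Giles (2001, theorems 5 and 6). Suppose the weight matrix is non-singular and $M$ of the $N$ neurons have a growing gain $\mu$. They show, for all external inputs, that each attractive cycle has *some* point within $O(\mu^{-M/N})$ of a face of the hypercube. The period is unrestricted, so this may be one neuron at one time step of an arbitrarily long cycle.

In this paper we ask how many points, and how many neurons, must be saturated. Section 4 shows that for $M=N$ at least half of the points are, with a hierarchy of rates given by iterated logarithms. Section 5 proves that every level of the hierarchy is sharp. Section 6 finds the very different answer for $M<N$. In section 7 we count neurons rather than points, and in section 8 we return to Hirsch's comparison with continuous time.

Several familiar ideas are used. Solving a strongly expanding recursion backward is typical of the anti-integrable limit (Aubry & Abramovici, 1990). The cycles of section 6 are modeled on sinks near a homoclinic tangency (Newhouse, 1974). Section 7 borrows pole placement from control theory (Wonham, 1967) and the energy argument of Marcus and Westervelt (1989).

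We begin with notation and the network model.

## 2 Basic definitions

An *orbit* of a map $F$ is a sequence with $x(t+1)=F(x(t))$. A periodic orbit is called a *cycle* and is indexed by all integers. The *multipliers* of a cycle of period $Q$ are the eigenvalues of the Jacobian of $F^Q$ at any of its points. The cycle is *attractive* if all multipliers lie inside the unit circle, and *repulsive* if all lie outside.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbf 1$ for the vector of ones. Scalar functions and inequalities apply to vectors coordinatewise. The distances of $x\in\mathcal O=(0,1)^N$ from the faces and from the vertices of $\mathcal O$ are, respectively,

$$\delta(x)=\min_i\min\{x_i,1-x_i\},\qquad \nu(x)=\max_i\min\{x_i,1-x_i\}.$$

For $\mu\ge1$, the *iterated logarithms* $\ell_k=\ell_k(\mu)$ are

$$\ell_0=\mu,\qquad \ell_{k+1}=\max\{1,\ln \ell_k\}.$$

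This sequence is non-increasing. The least $k$ with $\ell_k=1$ is denoted by $\log^*\mu$.

## 3 The model

Let $g(u)=1/(1+e^{-u})$. We study the map

$$F(x)=g\big(\mathcal M(Wx+T)\big),\qquad x\in\mathcal O, \tag{1}$$

with weight matrix $W$, external inputs $T\in\mathbb R^N$ and neural gains $\mathcal M=\mathrm{diag}(\mu_1,\dots,\mu_N)$. An affine change of the activations brings every transfer function considered by Tiňo et al. (2001), including the hyperbolic tangent, to this form. Neuron $i$ is *self-exciting* if $w_{ii}>0$ and *self-inhibiting* if $w_{ii}<0$.

As in their work, $W$ is fixed and non-singular, and we seek bounds valid for all $T$. Accordingly, the inputs in extremal examples may depend on the gain. We put $V=W^{-1}$. Non-singularity cannot simply be dropped: for strictly triangular $W$ and suitable $T$, the center of $\mathcal O$ is an attractive fixed point at every gain.

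Define

$$h(r)=g^{-1}(r)=\ln\frac r{1-r},\qquad \psi(r)=r(1-r),\qquad \Psi(x)=\mathrm{diag}(\psi(x_i)).$$

The value $\psi(r)$ lies between $\frac12\min\{r,1-r\}$ and $\min\{r,1-r\}$. Since $g'=\psi\circ g$, the Jacobian of (1) is

$$\mathcal J(x)=\mathcal M\,\Psi(F(x))\,W. \tag{2}$$

## 4 Analysis in reversed time

In this section the gains may differ, and $\mu=\min_i\mu_i\ge1$. The main observation is that, away from the faces, a step backward in time replaces a rescaled distance by its logarithm.

**Lemma 1:** *If $r,s\in[\epsilon,1-\epsilon]$, then*

$$|h(r)-h(s)|\le2\ln\left(1+\frac{|r-s|}{\epsilon}\right). \tag{3}$$

*Consequently, if $\delta(F(x))\ge\epsilon$ and $\delta(F(x'))\ge\epsilon$, then*

$$\mu|x-x'|\le2\|V\|\ln\left(1+\frac{|F(x)-F(x')|}{\epsilon}\right). \tag{4}$$

**Proof:** For $r>s$,

$$h(r)-h(s)=\ln\left(1+\frac{r-s}{s}\right)+\ln\left(1+\frac{r-s}{1-r}\right),$$

which gives (3). Then (4) follows from $x-x'=V\mathcal M^{-1}\big(h(F(x))-h(F(x'))\big)$. ∎

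For integers $L\ge1$, put

$$\beta=\max\{1,4\|V\|\},\qquad C=4\beta,\qquad \epsilon_L=C\,\frac{\ell_{L-1}(\mu)}{\mu}. \tag{5}$$

**Theorem 1:** *Fix any $T$ and $L\ge1$. With the possible exception of one repulsive fixed point, every orbit of (1) comes within $\epsilon_L/2$ of the faces of $\mathcal O$. From then on, at least one of any $L$ consecutive points of the orbit lies within $\epsilon_L$ of the faces.*

**Proof:** The case $L=1$ is trivial, since $\epsilon_1\ge4$. Let $L\ge2$ and $K=\mu\epsilon_L$, so that $K\ge4\beta\ge16\|V\|$.

If both $F(x)$ and $F(x')$ are farther than $\epsilon_L/2$ from the faces, then (4) gives

$$|x-x'|\le\frac{4\|V\|}{K}|F(x)-F(x')|\le\frac14|F(x)-F(x')|. \tag{6}$$

Since $\mathcal O$ is bounded, at most one orbit stays in $\{\delta>\epsilon_L/2\}$ forever. Its time shift does so too, so it is a fixed point, and by (6) it is repulsive. This proves the first statement.

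Suppose the second statement fails. After a shift of time,

$$\delta(x(t))>\epsilon_L\quad(1\le t\le L),\qquad \delta(x(m))\le\epsilon_L/2\quad\text{for some }m\le0.$$

Let $D_t=\mu|x(t+1)-x(t)|$. By (4),

$$D_{t-1}\le2\|V\|\ln(1+D_t/K),\qquad 1\le t\le L-1.$$

We claim that $D_{L-1-k}\le\beta\ell_k$ for $0\le k\le L-1$. For $k=0$ this holds because $D_{L-1}\le\mu$. If it holds for some $k<L-1$, then

$$D_{L-2-k}\le2\|V\|\ln(1+\ell_k)\le4\|V\|\,\ell_{k+1}\le\beta\ell_{k+1}.$$

The claim follows. In particular, $D_0\le\beta\ell_{L-1}=K/4$.

We now show by downward induction that $D_t\le4^{t-1}K$ and $\delta(x(t))>\epsilon_L/2$ for $m\le t\le0$. If the bound on $D$ holds at times $t,\dots,0$, then

$$|x(t)-x(1)|\le\frac K\mu\left(\frac14+\frac1{16}+\cdots\right)=\frac{\epsilon_L}3,$$

so $\delta(x(t))>\epsilon_L/2$. If $t>m$, inequality (6) then gives $D_{t-1}\le D_t/4$, and the induction continues. At $t=m$ we have a contradiction. ∎

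Stability was not used, so the theorem also covers quasi-periodic and chaotic orbits. On a cycle there is no transient, and we obtain:

**Corollary 1:** *On every attractive cycle, at least a fraction $1/L$ of the points lie within $\epsilon_L$ of the faces. In particular, for $\mu\ge e$ at least half of them lie within $C\ln\mu/\mu$. At most $\log^*\mu$ consecutive points are farther than $C/\mu$ from the faces.*

## 5 Creation of attractive cycles with long unsaturated runs

The iterated logarithms might look like a by-product of the proof. We now show that they occur. In the cycles below, activity starts from almost complete silence, climbs a tower of exponentials, and is then shut off by inhibition. All gains are equal to $\mu$.

We impose two conditions on the weights:

$$r:=V\mathbf 1>0,\qquad Wy<0\ \text{ for some }y\in\mathcal O. \tag{7}$$

They define an open set, which is non-empty for every $N\ge2$. To see this, take $W=I+\mathbf 1q^\top$ with $q^\top\mathbf 1=0$, so that $\det W=1$ and $r=\mathbf 1$. Let $y=(0.1,0.9,\dots,0.9)$. Then (7) holds with $q=(2,-2)$ for $N=2$, and with $q=(\frac32,-\frac34,-\frac34,0,\dots,0)$ for $N\ge3$. In the latter case all neurons are self-exciting.

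**Theorem 2:** *Assume (7). There are $c_0,\mu_0>0$ such that for every $\mu\ge\mu_0$ and every $L\ge1$, some input $T$ produces an attractive cycle with $L$ consecutive points farther than $c_0\ell_{L-1}(\mu)/\mu$ from the faces. The cycle has period $L+1$ or is a fixed point.*

**Proof:** Choose $\gamma>0$ with $Wy\le-2\gamma\mathbf 1$. All $O(1)$ terms below are bounded in terms of $W$ and $y$ alone. Let $K_0>1$ be a large constant, to be fixed shortly.

- **Assume $\ell_{L-1}\ge K_0$.**

  Set $x(L)=y$, and let $x(0),\dots,x(L-1)$ range over the compact box

  $$0\le x(0)\le e^{-\gamma\mu}\mathbf 1,\qquad \frac{\ell_{L-t}}{2\mu}\,r\le x(t)\le\frac{2\ell_{L-t}}{\mu}\,r\quad(1\le t\le L-1). \tag{8}$$

  With $u(t)=h(x(t))$ for $1\le t\le L$, consider the equations

  $$x(t)=x(0)+\frac1\mu V\big(u(t+1)-u(1)\big),\qquad1\le t\le L-1, \tag{9}$$

  $$x(0)=g\big(\mu W(y-x(0))+u(1)\big). \tag{10}$$

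  We check that their right-hand sides map the box into itself. For large $\mu$, throughout the box,

  $$u(t)=(\ln\ell_{L-t}-\ln\mu)\mathbf 1+O(1),\qquad 1\le t\le L.$$

  For $1\le t\le L-1$ we have $\ln\ell_{L-t-1}=\ell_{L-t}$. Hence $\mu$ times the right-hand side of (9) equals

  $$(\ell_{L-t}-\ln\ell_{L-1})\,r+O(1).$$

  Since $\ell_{L-t}\ge\ell_{L-1}\ge K_0$, this lies between $\frac12\ell_{L-t}r$ and $2\ell_{L-t}r$ once $K_0$ is large enough. Each coordinate of the argument of $g$ in (10) is at most $-2\gamma\mu+O(1)\le-\gamma\mu$, as required.

  Brouwer's theorem gives a solution of (9) and (10) in the box. With $T=u(1)/\mu-Wx(0)$, these equations say that $x(0),\dots,x(L)$ is a cycle. By (8), its points $x(1),\dots,x(L)$ have the stated distance from the faces.

  By (2), the Jacobian of $F^{L+1}$ has norm at most $(\mu\|W\|)^{L+1}e^{-\gamma\mu}$. As $\ell_{L-1}>1$, we have $L\le\log^*\mu$. The norm is therefore less than one for all large $\mu$, uniformly in $L$.

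- **Assume $\ell_{L-1}<K_0$.**

  Choose $T$ so that $x=\mathbf 1/(2\mu\|W\|)$ is a fixed point. By (2), $\|\mathcal J(x)\|\le1/2$. This point has the required property if $c_0\le1/(2K_0\|W\|)$. ∎

For $0<\theta\le1$, let $\epsilon_W(\theta,\mu)$ be the infimum of those $\epsilon$ such that, for every $T$, every attractive cycle has at least a fraction $\theta$ of its points within $\epsilon$ of the faces. Taking $L=\lfloor1/\theta\rfloor$, so that $1/(L+1)<\theta\le1/L$, we get the following answer to our first question.

**Corollary 2:** *For all large $\mu$, uniformly in $0<\theta\le1$,*

$$c_0\,\frac{\ell_{\lfloor1/\theta\rfloor-1}(\mu)}{\mu}\ \le\ \epsilon_W(\theta,\mu)\ \le\ C\,\frac{\ell_{\lfloor1/\theta\rfloor-1}(\mu)}{\mu}.$$

*The upper bound holds for every non-singular $W$, and the lower bound holds on the open set (7).*

Thus no fraction greater than one half is guaranteed to saturate. The rate $1/\mu$ of Tiňo et al. (2001) is the limit $\theta\to0$ of the hierarchy, and it cannot be guaranteed for any fixed positive fraction of the points.

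## 6 The effect of holding some gains fixed

Now let $M$ neurons have gain $\mu$, and let the remaining $N-M\ge1$ neurons have a fixed gain $\mu_*$.

**Theorem 3:** *Let $1\le M<N$.*

- *For every non-singular $W$ and every $\epsilon>0$ there is $c_1>0$ such that, for all large $\mu$ and all $T$, each attractive cycle has at least a fraction $c_1\ln\mu/\mu$ of its points within $\epsilon$ of the faces.*
- *There is a non-singular $W$ with the following property. For all large $\mu$ and every integer $3\le Q\le\mu/(20\ln\mu)$, some $T$ produces an attractive cycle of period $Q$ with all but two of its points in $[\frac15,\frac45]^N$.*

**Proof:** The first part refines the determinant argument of Tiňo et al. (2001). Let $\theta$ be the fraction in question. We may assume that some point of the cycle has $\delta>\epsilon$. For $\mu\ge\mu_*$, the vectors $h(x(t))$ differ from one another by at most $\mu\|W\|$, so

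$$|h(x(t))|\le\ln(1/\epsilon)+\mu\|W\|\quad\text{for all }t.$$

Since $\psi(g(u))\ge e^{-|u|}/4$, the number $\ln|\det(\mathcal M\Psi(x(t))W)|$ is always at least $-C'\mu$, for a constant $C'$. When $\delta(x(t))>\epsilon$, it is at least $M\ln\mu-O(1)\ge\frac12\ln\mu$. The sum over an attractive cycle is negative. Hence $\frac12(1-\theta)\ln\mu\le C'\mu\theta$, which proves the first part.

For the second part, rescale rows of $W$ and $T$ so that $\mu_*=1$. We first treat two neurons, with

$$W=\begin{pmatrix}1&-1\\20&-19\end{pmatrix},\qquad T=\begin{pmatrix}\tau\\20\tau-\frac12\end{pmatrix}.$$

Writing time as a subscript, the network is

$$x_{t+1}=g(\mu s_t),\qquad y_{t+1}=g\left(20s_t+y_t-\tfrac12\right),\qquad s_t=x_t-y_t+\tau. \tag{11}$$

Take indices modulo $Q$, and let $\tau$ and the points $(x_t,y_t)$ range over the box

$$x_0\in\left[\tfrac4\mu,\tfrac5\mu\right],\qquad x_1\in[0,e^{-\mu/5}],\qquad x_t\in\left[\tfrac15,\tfrac45\right]\quad(t\ne0,1),$$

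$$y_1\in\left[0,\tfrac1{20}\right],\qquad y_t\in\left[\tfrac13,\tfrac23\right]\quad(t\ne1),\qquad|\tau|\le\tfrac1{10}.$$

At each point of the box define

$$J_t=\mathrm{diag}\big(\mu\psi(x_{t+1}),\psi(y_{t+1})\big)W,\qquad v=J_{Q-2}\cdots J_1\binom01.$$

Let $1\le t\le Q-2$, and let a non-zero vector $z$ be vertical or have slope at most $1/2$ in absolute value. Then $|20z_1-19z_2|\le60|z_1-z_2|$. Since $\psi(x_{t+1})\ge4/25$, the slope of $J_tz$ is at most $100/\mu$ in absolute value. It follows that $\omega=v_2/v_1$ is continuous on the box and $|\omega|\le100/\mu$.

Consider the system

$$\begin{aligned}
x_1&=g(\mu s_0),\qquad y_1=g\left(20s_0+y_0-\tfrac12\right),\\
\tau&=y_1-x_1+h(x_2)/\mu,\\
x_t&=y_t-\tau+h(x_{t+1})/\mu &&(2\le t\le Q-1),\\
y_{t+1}&=g\left(20h(x_{t+1})/\mu+y_t-\tfrac12\right)&&(1\le t\le Q-1),\\
x_0&=\frac{19\,\psi(y_0)\,(20-19\omega)}{20\,\mu\,(1-x_0)(1-\omega)}.
\end{aligned} \tag{12}$$

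For large $\mu$, uniformly in $Q$, the right-hand sides map the box into itself:

- $s_0\le-1/5$ and $g(-4+\frac16)<\frac1{20}$, which handles $x_1$ and $y_1$.
- Every term $h(\cdot)/\mu$ that occurs is $O(\ln\mu/\mu)$. This handles $\tau$ and $x_2,\dots,x_{Q-1}$.
- $g([-\frac12,\frac16])\subset(\frac13,\frac23)$, which handles the remaining $y_t$.
- $19\psi(y_0)\in[4.2,4.75]$, which handles $x_0$.

By Brouwer's theorem, (12) has a solution. Its first four lines say that this solution is a cycle of (11). The period is exactly $Q$, as the value $x_1$ occurs only once.

The last line of (12) is equivalent to $(20,-19)J_{Q-1}v=0$. So the return Jacobian $P=J_0J_{Q-1}\cdots J_1$ has $P_{22}=0$. For large $\mu$ we have $\|J_t\|\le\mu$. The entries of $P$ are then bounded by $\mu^Q$, and those in its first row by $2\mu^Qe^{-\mu/5}$. Therefore

$$|\mathrm{trace}\,P|,\ |\det P|\ \le\ 2\mu^{2Q}e^{-\mu/5}\ \le\ 2e^{-\mu/10},$$

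and the cycle is attractive.

For general $M$ and $N$, take $M$ copies of the neuron $x$, each with its own self-loop, and feed their mean to the neuron $y$. Let the remaining neurons be isolated, with dynamics $z\mapsto g(z-\frac12)$, resting at the attractive fixed point $\frac12$. The weight matrix has determinant one. Our cycle persists with all copies equal. The $M-1$ multipliers transverse to this diagonal equal $\prod_t\mu\psi(x_t)\le\mu^Qe^{-\mu/5}<1$. ∎

## 7 The number of saturated neurons

We return to equal gains $\mu$. A point is close to a face as soon as one neuron saturates, so Corollary 1 guarantees only one saturated neuron at every second step. We show that no more can be guaranteed, even under Hirsch's sign conditions.

Put $n=N-1\ge1$ and split off the first neuron:

$$W=\begin{pmatrix}w&q^\top\\p&A\end{pmatrix}.$$

For a fixed $\eta\in(0,1)$ and for $\xi,\zeta\in(0,1)^n$, define

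$$B(\xi,\zeta)=\Psi(\xi)\big(A\Psi(\zeta)A+\psi(\eta)\,pq^\top\big). \tag{13}$$

If $x=(x_1,\xi)$ and $y=(\eta,\zeta)$, this is the lower right block of $\Psi(x)W\Psi(y)W$.

**Lemma 2:** *Let $A$ be non-singular, $x^0=(0,\xi^0)$ and $y^0=(\eta,\zeta^0)$. Assume that*

1. *$W(y^0-x^0)=(-s^0,0,\dots,0)$ with $s^0>0$;*
2. *$B(\xi^0,\zeta^0)$ is nilpotent;*
3. *the map sending $z\in\mathbb R^n$ to the $n$ non-leading coefficients of the characteristic polynomial of $B(\xi^0+z,\zeta^0+z)$ has an invertible derivative at $z=0$.*

*Fix a neighborhood of $(x^0,y^0)$. For all large $\mu$ and all weight matrices close enough to $W$, it contains a pair $(x,y)$ with $x_1\le e^{-s^0\mu/2}$ that forms an attractive cycle of period two for a suitable $T$.*

**Proof:** Put $\kappa=1/\mu$, $y=(\eta,\zeta)$ and $x=(g(-s/|\kappa|),\xi)$. The first coordinate of $x$, extended by zero at $\kappa=0$, is smooth near $(s,\kappa)=(s^0,0)$. Consider the $2n+1$ equations

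$$W(y-x)=\big(-s-\kappa h(\eta),\ \kappa(h(\xi)-h(\zeta))\big),\qquad\det(\lambda I-B(\xi,\zeta))\equiv\lambda^n \tag{14}$$

in the unknowns $(s,\xi,\zeta)$. They hold at $(s^0,\xi^0,\zeta^0)$ when $\kappa=0$.

Suppose a variation $(\dot s,\dot\xi,\dot\zeta)$ solves the linearized equations there. Then $A(\dot\zeta-\dot\xi)=0$, so $\dot\zeta=\dot\xi$. Condition 3 gives $\dot\xi=0$, and then the first equation gives $\dot s=0$. By the implicit function theorem, (14) has a nearby solution for all small $\kappa$ and all nearby weights.

For $\kappa>0$, the first part of (14) reads $\mu W(y-x)=h(x)-h(y)$. Hence $T=h(y)/\mu-Wx$ gives $F(x)=y$ and $F(y)=x$. The return Jacobian is $\mu^2\Psi(x)W\Psi(y)W$.

The matrix $\Psi(x)W\Psi(y)W$ is bounded and its first row is $O(e^{-s\mu})$. It becomes nilpotent when that row is set to zero. So the non-leading coefficients of its characteristic polynomial are $O(e^{-s\mu})$, and the multipliers are $O(\mu^2e^{-s\mu/N})$. ∎

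### 7.1 Networks with $N$ neurons

**Theorem 4:** *For every $N\ge3$ there are $\gamma>0$ and a non-empty open set of non-singular weight matrices, with all neurons self-exciting, for which the following holds. For all large $\mu$, some $T$ produces an attractive cycle $\{x,y\}$ of period two such that $x_1\le e^{-\gamma\mu}$, while the other $2N-1$ activations lie in $[\frac14,\frac34]$. The same is true with all neurons self-inhibiting, for every $N\ge2$.*

**Proof:** We apply Lemma 2 with

$$\eta=\tfrac12,\qquad\xi^0=\tfrac23\mathbf 1,\qquad\zeta^0=\tfrac13\mathbf 1,\qquad p=\tfrac23A\mathbf 1.$$

Condition 1 holds, with $s^0=\frac13q^\top\mathbf 1-\frac12w$, provided that

$$w<\tfrac23\,q^\top\mathbf 1. \tag{15}$$

In that case $\det W=-2s^0\det A$, so $W$ is non-singular along with $A$.

We have $B(\xi^0,\zeta^0)=\frac4{81}\big(A^2+\frac34A\mathbf 1q^\top\big)$. Condition 2 therefore reads

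$$\det(\lambda I-A^2)-\tfrac34\,q^\top\mathrm{adj}(\lambda I-A^2)A\mathbf 1\equiv\lambda^n. \tag{16}$$

This is a system of $n$ linear equations for $q$, with coefficients polynomial in $A$. Suppose $A$ has non-zero eigenvalues $a_i$ with distinct squares, and spectral projections $P_i$. Dividing (16) by $\det(\lambda I-A^2)$ and comparing residues gives the equivalent system

$$\tfrac34\,q^\top P_i\mathbf 1=-\frac{a_i^{2n-1}}{\prod_{j\ne i}(a_i^2-a_j^2)},\qquad i=1,\dots,n. \tag{17}$$

If such an $A$ is diagonal, (17) has a unique solution, and all $q_i\ne0$. Hence (16) defines $q$ as a rational function of $A$.

We verify condition 3 at such a diagonal $A$. The characteristic polynomial of $B(\xi^0+z,\zeta^0+z)$ is

$$\prod_j(\lambda-m_j)-\frac14\sum_i\psi\left(\tfrac23+z_i\right)p_iq_i\prod_{j\ne i}(\lambda-m_j),$$

where $m_j=a_j^2\,\psi(\frac23+z_j)\,\psi(\frac13+z_j)$ is an even function of $z_j$. At $z=0$, the derivative with respect to $z_i$ is thus a non-zero multiple of $\prod_{j\ne i}(\lambda-m_j)$. These $n$ polynomials are linearly independent, because the $m_j$ are distinct.

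The Jacobian determinant in condition 3 is therefore a rational function of $A$ that does not vanish identically. So conditions 2 and 3 hold, with $q=q(A)$, on a dense set of real matrices $A$.

It remains to arrange the signs. Summing (17),

$$\tfrac34\,q^\top\mathbf 1=S(A):=-\sum_i\frac{a_i^{2n-1}}{\prod_{j\ne i}(a_i^2-a_j^2)}.$$

- **Self-inhibiting neurons.** Let $A=\mathrm{diag}(-1,-2\sigma,\dots,-n\sigma)$ with $\sigma\to0^+$. The terms with $i\ge2$ are $O(\sigma^3)$, so $S(A)\to1$.

- **Self-exciting neurons, $n\ge2$.** Let

  $$A=\begin{pmatrix}1&-2\\2&1\end{pmatrix}\oplus\mathrm{diag}(3\sigma,\dots,n\sigma).$$

  Here $a_1+a_2=2$ and $a_1a_2=5$. The terms with $i\ge3$ are $O(\sigma^5)$, so

  $$S(A)\to-\frac{a_1^3-a_2^3}{a_1^2-a_2^2}=\frac{a_1a_2-(a_1+a_2)^2}{a_1+a_2}=\frac12.$$

In either case, fix a small $\sigma>0$ and perturb $A$ into the dense set above, keeping $S(A)>0$ and the signs on the diagonal. Then $q^\top\mathbf 1>0$, so (15) can be met with $w$ of the desired sign. Lemma 2 completes the proof. ∎

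At both points of these cycles, the spectral radius of $\mathcal J$ is of order $\mu$, since $W$ and $A$ are non-singular. Tiňo et al. (2001, section 7.2) caution that pointwise lower bounds on the spectral radius need not exclude attractive cycles. The examples show that the caution is warranted, however large those bounds are.

### 7.2 Networks with two neurons

For two neurons we can say exactly when both must saturate simultaneously at some point of the cycle.

**Theorem 5:** *Let $W=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be non-singular, with non-zero entries.*

- *If $bc>0$, or if $a,d>0$, there is a constant $C_1$ such that, for all $\mu\ge1$ and all $T$, each attractive cycle has a point within $C_1/\mu$ of a vertex of $\mathcal O$.*
- *In all other cases there is $\epsilon>0$ such that, for all large $\mu$, some $T$ produces an attractive cycle of period two at distance at least $\epsilon$ from the vertices.*

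**Proof:** We distinguish three cases.

- **Assume $bc>0$.**

  Choose a positive diagonal matrix $\Lambda$ with $\Lambda W$ symmetric, and a primitive $G$ of $h$. Following Marcus and Westervelt (1989), consider the symmetric function

  $$E(x,y)=\mathbf 1^\top\Lambda\big(G(x)+G(y)\big)-\mu x^\top\Lambda Wy-\mu T^\top\Lambda(x+y).$$

  For fixed $y$ it is strictly convex in $x$, with minimum at $F(y)$. Hence $E(x(t+1),x(t+2))<E(x(t),x(t+1))$ unless $x(t+2)=x(t)$. Every cycle therefore has the form $\{x,y\}$, possibly with $x=y$.

  The matrix $W'=\Lambda^{1/2}W\Lambda^{-1/2}$ is symmetric with non-zero entries. The Jacobian of $F^2$ is similar to $ZZ^\top$, where $Z=\mu\Psi(x)^{1/2}W'\Psi(y)^{1/2}$. Attractivity forces $|Z_{ij}|<1$ for all $i,j$. Thus $\nu(x)\nu(y)=O(\mu^{-2})$, which gives the claim.

- **Assume $bc<0$ and $a,d>0$.**

  Then $V_{11},V_{22}>0$. Suppose an attractive cycle has $\nu(x(t))\ge K/\mu$ for all $t$. We derive a contradiction when $K$ is large in terms of $W$.

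  Let $w_-$ and $w_+$ be the smallest and largest absolute values of the weights, and put $\alpha=w_-/(2w_+)$. We first show that

  $$\delta(x(t_0))\ge\frac{\alpha^2K}{4\mu}\quad\text{for some }t_0. \tag{18}$$

  If not, at each time one neuron, which we call the leader, has $\psi\ge K/(2\mu)$, while the other has $\psi\le\alpha^2K/(4\mu)$. Take a tangent vector $v$ whose non-leading coordinate is at most $\alpha$ times the leading one in absolute value. Both coordinates of $Wv$ have absolute values between $w_-|v|/2$ and $2w_+|v|$. By (2), the image of $v$ satisfies the same cone condition at the next time, and its norm is at least $Kw_-|v|/4$. For large $K$ this contradicts attractivity, and (18) follows.

  Now put

  $$z=x(t_0-1),\qquad R=\mu\max_t|x(t)-z|,\qquad\lambda=\ln(1+2R),\qquad\Delta(t)=h(x(t))-h(x(t_0)).$$

  By Corollary 1, some point of the cycle has $\delta\le C/\mu$. Together with (18), this gives

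  $$2R\ge\alpha^2K/4-C. \tag{19}$$

  We may thus assume $\lambda\ge1$ and $\delta(x(t_0))\ge1/\mu$. By (3), $|\Delta_i(t)|\le2\lambda$ whenever $x_i(t)\in[1/\mu,1-1/\mu]$. Also,

  $$\mu\big(x(t-1)-z\big)=V\Delta(t). \tag{20}$$

  We claim that there is $H\ge1$, depending only on $W$, with the following property for every $\Gamma\ge1$. If each side of the square at distance less than $1/\mu$ from $x(t)$ is within $\Gamma\lambda/\mu$ of $z$, then

  $$\mu|x(t-1)-z|\le H\Gamma\lambda. \tag{21}$$

  If there is no such side, (20) gives the bound $2\|V\|\lambda$. Otherwise, suppose for instance that $x_1(t)<1/\mu$. Then $\Delta_1(t)<0$. Moreover $|\Delta_2(t)|\le2\lambda$, because $\nu(x(t))\ge K/\mu$. Since $x_1(t-1)>0$, (20) gives

  $$V_{11}|\Delta_1(t)|\le\mu z_1+2|V_{12}|\lambda\le(\Gamma+2|V_{12}|)\lambda.$$

  A second use of (20) yields (21). The other three sides are handled in the same way, using $V_{11},V_{22}>0$.

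  One of the five intervals $\big((2H)^j,(2H)^{j+1}\big]$, $0\le j\le4$, contains none of the four numbers $\mu\,\mathrm{dist}(z,\text{side})/\lambda$. Let $\Gamma$ be its left endpoint. Suppose $\mu|x(t)-z|\le H\Gamma\lambda$. A side at distance less than $1/\mu$ from $x(t)$ is then within $2H\Gamma\lambda/\mu$ of $z$, and hence, by the choice of $\Gamma$, within $\Gamma\lambda/\mu$. So (21) applies.

  Starting at $t=t_0-1$ and going backward around the cycle, we conclude that

  $$R\le H(2H)^4\ln(1+2R).$$

  This bounds $R$ in terms of $W$, contradicting (19) for large $K$.

- **Assume $bc<0$, with at least one of $a,d$ negative.**

  One of $V_{11}=d/\det W$ and $V_{22}=a/\det W$ is negative. This is clear if $ad<0$, while $a,d<0$ implies $\det W>0$. Number the neurons so that $V_{11}<0$.

  For small $\eta>0$, the equation $d^2\psi(\zeta)+bc\,\psi(\eta)=0$ has one simple root near $0$ and one near $1$. Let $\zeta^0$ be the first if $c/d>0$, and the second otherwise. Then $\xi^0=\zeta^0+c\eta/d$ lies in $(0,1)$, and

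  $$W(y^0-x^0)=(\eta/V_{11},\,0),\qquad B(\xi,\zeta)=\psi(\xi)\big(d^2\psi(\zeta)+bc\,\psi(\eta)\big).$$

  Conditions 1 and 2 of Lemma 2 hold, and condition 3 holds because the root is simple. On the resulting cycles the second neuron stays close to $\xi^0$ and $\zeta^0$, and hence away from $0$ and $1$. ∎

In particular, the restriction $N\ge3$ for self-exciting neurons in Theorem 4 is necessary.

## 8 Relation to continuous-time networks

Consider the network $\dot u=-u+Wx+T$, $x=g(\mu u)$, with self-exciting neurons. Its vector field has divergence $-N+\mu\sum_iw_{ii}\psi(x_i)$. By Liouville's formula, the mean divergence along a stable limit cycle is non-positive. So the time average of $\psi(x_i)$ is at most $N/(\mu w_{ii})$, for every neuron and all $T$. This standard argument gives a saturation result of the kind whose discrete-time analog Hirsch (1994) found missing (see also Tiňo et al., 2001, section 8).

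The literal analog fails even with fixed inputs. For $W=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$, $T=0$ and large $\mu$, the map $F^2$ contracts $[0,\mu^{-2}]^2$ into itself. The resulting cycle alternates between the vicinity of a vertex and that of the center.

Theorems 1 and 4 identify what replaces it. Count the pairs (neuron, time) at which the activation is within a small fixed $\epsilon$ of $0$ or $1$. In continuous time, their proportion tends to one. In discrete time, for non-singular self-exciting networks with $N\ge3$ neurons, the best proportion that can be guaranteed at high gain is exactly $1/(2N)$.

## 9 Conclusion

When all neural gains grow, at least half of the points of every attractive cycle approach the faces of the activation hypercube. A fraction $1/L$ of them lie within a distance of order $\ell_{L-1}(\mu)/\mu$. These rates are optimal on an open set of weights. When some gains stay fixed, the optimal guaranteed fraction has order $\ln\mu/\mu$.

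Approaching the faces is much weaker than behaving like a binary network. Stability of a cycle can rest on a single neuron that saturates at every second step, however many neurons the network has.

These are worst-case statements over the external inputs, and our extremal cycles use inputs tuned to the gain. We have not estimated how large the corresponding sets of inputs are, nor classified all the weight matrices that attain the rates of Theorem 1.
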